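# Memory Times Recomputation: The Optimal Rate of Variance-reduced Shuffling Methods for Finite-sum Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— A shuffling gradient method pays for variance reduction either by storing gradients or by evaluating components more than once per epoch. This paper determines the exchange rate between these two resources. For a sum of $n$ smooth convex functions, we consider all linear-span methods that store $s$ vectors, make $r$ repeated evaluations per epoch, and order the components independently of the objective. Their best variance-independent rate after $T$ epochs is**

$$\Theta\Big(\frac{1}{\min\{n,\ s(s+r)\}\,T^2}\Big).$$

**The lower bound holds for all $s$ and $T$, and a new reshuffling algorithm attains it once $s$ and $T$ exceed a multiple of $\log n$. Thus the two resources multiply, and the optimal rate of independent sampling is available exactly when $s(s+r)=\Omega(n)$. The same quantity governs the linear rate under strong convexity.**

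## I. Introduction

Shuffling gradient methods minimize an average of $n$ functions by visiting the components in a permuted order in every epoch. Their guarantees depend on the variance $\sigma_*^2$ of the component gradients at a solution [1], [2], even when Nesterov's momentum is added [3]. Jiang, Zeng, Xie and Sun [4] removed this dependence by combining momentum with explicit variance reduction. Their algorithm, VRSGM, has error $\mathcal O(L\|x_0-x_*\|^2/T)$ after $T$ epochs for arbitrary permutations. It needs a second gradient at every inner step, and its authors left the reduction of this cost as future work.

The same cost appears throughout variance reduction. SAGA [5] and table-based shuffling methods [6], [7] use one gradient per visit but store $n$ vectors. SVRG [8], SARAH [9] and their shuffled variants [6], [10], [11] store a few vectors but evaluate each visited component twice. Tables can be kept per minibatch [12], and $k$-SVRG [13] keeps several snapshots while still recomputing a gradient at each step. These constructions do not tell us how much storage and recomputation are necessary, or what a mixture of the two can achieve.

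Existing lower bounds do not settle the question either. With independent sampling, accelerated variance reduction [14]–[16] reaches the rate $1/(nT^2)$, which is optimal for unrestricted methods [17]. A recent survey [18] records that guarantees for shuffled variance reduction remain weaker than those of accelerated independent sampling, and that no lower bound specific to it is known. The work [19] concerns hidden component indices, and [20] trades full-gradient queries against sample queries. The memory bounds of [21] concern a single nonsmooth function.

This paper treats memory and recomputation together. For a method with $s$ stored vectors and $r$ repeated evaluations per epoch, define

$$Q\triangleq\min\{n,\ s(s+r)\}. \tag{1}$$

The contributions are as follows.

- We design a reshuffling algorithm with error $\mathcal O(L\|x_0-x_*\|^2/(QT^2))$, provided $s$ and $T$ are at least a multiple of $\log n$. The bound involves neither the variance nor the dimension, and it has no logarithmic factor.
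- We prove a matching lower bound for linear-span methods. It covers every deterministic or random order that is independent of the objective, and every rule for choosing step-sizes and momentum.
- For $\mu$-strongly convex problems with $L/\mu\ge Q\log^2n$, the corresponding number of epochs is $\Theta(\sqrt{L/(\mu Q)}\log(1/\epsilon))$.

For example, $n^{1/3}$ stored vectors without repetitions give $Q=\mathcal O(n^{2/3})$, and so do $n^{2/3}$ repetitions with constant storage. Together they give $Q=n$.

Section II defines the class of methods and presents the algorithm. Section III proves the upper and lower bounds, and Section IV concludes.

*Mathematical notations:* We write $[n]=\{1,\dots,n\}$ and $J=\lceil\log_2n\rceil$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. The Bregman divergence of $\phi$ is $D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle$. A set used as a subscript denotes an average, as in $\psi_S=|S|^{-1}\sum_{i\in S}\psi_i$. The constants $c,C>0$ and those hidden in $\mathcal O,\Omega,\Theta$ are absolute.

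## II. Problem Description and Algorithm Design

For $n\ge2$, we consider

$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\frac1n\sum_{i\in[n]}f_i(x). \tag{2}$$

A *call* evaluates one component gradient at one query point.

*Definition 2.1:* Let $s\ge1$ and $0\le r\le n$ be integers. An *$(s,r)$-method* starts from $x_0$ and makes calls, grouped into $T$ epochs, subject to two rules.

1. The list of indices called in an epoch becomes free of repetitions after at most $r$ entries are deleted. These lists form the *schedule*. The schedule may be random and may depend on the problem parameters, but not on the components themselves.
2. There are subspaces $\mathcal W_0=\{0\},\mathcal W_1,\dots$ of dimension at most $s$ such that the $t$-th query lies in $x_0+\mathcal W_{t-1}$ and
$$\mathcal W_t\subseteq\mathcal W_{t-1}+\operatorname{span}\{\text{gradient returned by call }t\}.$$
The output $\hat x$ lies in $x_0$ plus the last subspace.

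The second rule describes $s$ vector registers updated by linear combinations. The coefficients are unrestricted, and scalars and indices are stored for free. The method of [3] is an $(\mathcal O(1),0)$-method, and reshuffled SAGA is an $(n+\mathcal O(1),0)$-method. VRSGM is an $(\mathcal O(1),n)$-method when its full-gradient pass is counted as an epoch.

Our algorithm uses two levels of variance reduction. A table of $m$ block averages provides $m$ successive estimates of the full gradient within one epoch. Each estimate then supports $h$ steps that use a repeated evaluation. The integers $m,h\ge1$ and the other parameters satisfy

$$2^{13}\le m^2h\le2^{-15}n,\quad m\ge2\lceil\log_2h\rceil,\quad b=32mh,\quad\lambda=\frac{2^{13}L}{m^2h}, \tag{3}$$

where $L$ is the smoothness constant. In particular, $\lambda\le L$ and $2L/\lambda\le n$. The weights are defined by $\alpha_0=1$ and

$$\alpha_k=\min\Big\{\sqrt2\,\alpha_{k-1},\ \alpha_{k-1}+\frac{\sqrt h}{4}\Big\},\quad A_k=\frac{\alpha_k^2}{2L},\quad a_k=A_k-A_{k-1},\quad\tau_k=\frac{a_k}{A_k}.$$

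Algorithm 1 improves an approximation $z$ of the minimizer of $f+\frac\lambda2\|\cdot-y\|^2$. It also maintains an *anchor* $w_i$ for each component. Only a few anchors will be distinct.

---

**Algorithm 1** Round$(y)$, acting on the state $(z,w_1,\dots,w_n)$

1. Draw a uniform permutation of $[n]$. Split its first $m(b+h)$ entries into consecutive lists $B_1,I_1,\dots,B_m,I_m$, with $|B_k|=b$ and $I_k=(i_k^1,\dots,i_k^h)$.
2. *First epoch.* Evaluate every $\nabla f_i(w_i)$. Store only the average $\bar c$ over $[n]$ and the averages $c_k$ over $B_k$.
3. *Second epoch.* Set $\tilde z_0=z_0=z$. **For** $k=1,\dots,m$:
   - Set $z_k^0=z_{k-1}$.
   - Set $\bar q_k=\tilde z_{k-1}$ if $h>1$, and $\bar q_k=(1-\tau_k)\tilde z_{k-1}+\tau_kz_{k-1}$ if $h=1$.
   - Compute $G_k=\frac1b\sum_{i\in B_k}\nabla f_i(\bar q_k)-c_k+\bar c$.
   - **For** $l=1,\dots,h$, with $i=i_k^l$, compute
$$\begin{aligned}q_k^l&=(1-\tau_k)\tilde z_{k-1}+\tau_kz_k^{l-1},\\ g_k^l&=\nabla f_i(q_k^l)-\nabla f_i(\bar q_k)+G_k+\lambda(q_k^l-y),\\ z_k^l&=z_k^{l-1}-(a_k/h)\,g_k^l.\end{aligned}$$
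   - Set $z_k=z_k^h$ and $\tilde z_k=(1-\tau_k)\tilde z_{k-1}+\frac{\tau_k}{h}\sum_{l=1}^hz_k^l$.
4. Set $z=\tilde z_m$. Set $w_i=\tilde z_m$ for every $i$ **outside** $\bigcup_k(B_k\cup I_k)$.

---

A round takes two epochs. It makes $mh$ repeated evaluations if $h>1$. It makes none if $h=1$, since the first two terms of $g_k^1$ then cancel.

The procedure Step$(y)$ runs Round$(y)$ once. On every $J$-th use of Step during a run, it also runs Round$(y)$ another $J$ times and then resets all anchors to $z$. Hence there are never more than $2J+1$ distinct anchors, and the first $j$ uses of Step take at most $4j$ epochs.

---

**Algorithm 2** Two-level variance-reduced shuffling with momentum

*Input:* $x_0$ and an integer $K\ge J$. Let $\gamma=1/16$ and $v_0=x_0$.

1. Draw independent $\ell_0,\dots,\ell_{K-1}$ with $\Pr(\ell_t=j)=2^{-j}$ for $j\ge1$. If their sum exceeds $8K$, return $x_0$.
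2. Set $z$ and all anchors to $x_0$, and run Step$(x_0)$ $J$ times.
3. **For** $t=0,\dots,K-1$:
   - Set $y_t=\frac{t+2}{t+4}x_t+\frac2{t+4}v_t$ and $z=y_t$, keeping the anchors.
   - Run Step$(y_t)$ $\ell_t$ times. Let $z'$ and $z''$ be the values of $z$ before and after the last of these runs.
   - Set $\hat g_t=\lambda2^{\ell_t}(z'-z'')$.
   - Set $x_{t+1}=y_t-\frac\gamma\lambda\hat g_t$ and $v_{t+1}=v_t-\frac{\gamma^2(t+3)}{2\lambda}\hat g_t$.
4. Set $z$ and all anchors to $x_K$, run Step$(x_K)$ $J$ times, and return $\hat x=z$.

---

*Remark 2.1:* Several ingredients are known. Nested gradient estimators appear in [22], and multiple snapshots in [13]. The inner recursion and its growing weights follow [14], [15], [23]. Unbiased proximal estimates with a random number of inner solves come from [16], [24], and the shortened outer step for multiplicative noise comes from [25]. What is new is the use of a block table to supply the snapshot gradients of the accelerated inner loop, together with the treatment of sampling without replacement.

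*Remark 2.2:* Line 4 of Algorithm 1 reverses the rule of SAGA: it refreshes the components that were *not* sampled. The analysis shows that $\tilde z_m$ is accurate for these components. It never has to control the dependence between $\tilde z_m$ and the components that produced it.

## III. Theoretical Analysis

*Assumption 3.1:* Every $f_i$ is convex with an $L$-Lipschitz gradient, and $f$ has a minimizer $x_*$.

Let $f^*=f(x_*)$ and $R=\|x_0-x_*\|$. As in [4], no bound on the gradient variance is imposed.

We use three standard facts. A convex $L'$-smooth function $\phi$ satisfies [26]

$$\|\nabla\phi(x)-\nabla\phi(y)\|^2\le2L'D_\phi(x,y). \tag{4}$$

If $L'\le2$, the map $x\mapsto x-\nabla\phi(x)$ is nonexpansive. Finally, if $S$ is a uniform subset of prescribed size of a finite set $\Omega$, then any vectors $\xi_i$ satisfy

$$\mathbb E\xi_S=\xi_\Omega,\qquad\mathbb E\|\xi_S-\xi_\Omega\|^2\le\frac1{|S||\Omega|}\sum_{i\in\Omega}\|\xi_i\|^2. \tag{5}$$

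### A. Upper bound

*Lemma 3.1:* Under (3),

$$\tau_k\le\frac12,\qquad8La_k^2\le hA_k,\qquad\frac{64}\lambda\le A_m\le\frac{m^2h}{2L}.$$

*Proof:* The first claim follows from $A_k\le2A_{k-1}$. The second follows from $2La_k^2/A_k\le4(\alpha_k-\alpha_{k-1})^2\le h/4$.

The increment $\alpha_k-\alpha_{k-1}$ is smaller than $\sqrt h/4$ only if $\alpha_{k-1}<\sqrt h$, and then $\alpha_k=\sqrt2\alpha_{k-1}$. This happens at most $\lceil\log_2h\rceil\le m/2$ times. Therefore $m\sqrt h/8\le\alpha_m\le1+m\sqrt h/4\le m\sqrt h$, which gives the last claim. ∎

Define the Moreau envelope

$$F(y)=\min_x\Big\{f(x)+\frac\lambda2\|x-y\|^2\Big\},$$

and let $p(y)$ be the minimizing point. The function $F$ is convex and $\lambda$-smooth, and it attains its minimum $f^*$ at $x_*$. Moreover, $\nabla F(y)=\lambda(y-p(y))=\nabla f(p(y))$.

For $p=p(y)$, we measure the error of the state by

$$U=\frac1{nL}\sum_{i\in[n]}\|\nabla f_i(w_i)-\nabla f_i(p)\|^2,\qquad V=U+\lambda\|z-p\|^2.$$

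*Lemma 3.2:* Let Assumption 3.1 and (3) hold. From any fixed state, both Round$(y)$ and Step$(y)$ produce a state whose error $V^+$ satisfies $\mathbb EV^+\le V/16$.

*Proof:* Define

$$\psi_i(x)=D_{f_i}(x,p)+\tfrac\lambda2\|x-p\|^2,\qquad e_i=\nabla f_i(w_i)-\nabla f_i(p).$$

Each $\psi_i$ is convex, $2L$-smooth and nonnegative, with $\psi_i(p)=0$. Since $\nabla f(p)=\lambda(y-p)$, substitution gives

$$g_k^l=\nabla\psi_i(q_k^l)-\nabla\psi_i(\bar q_k)+\nabla\psi_{B_k}(\bar q_k)-e_{B_k}+e_{[n]},\qquad i=i_k^l. \tag{6}$$

Let $\Omega_k=[n]\setminus\bigcup_{j\le k}(B_j\cup I_j)$. By (3), $|\Omega_m|\ge(1-2^{-9})n$. We track the potential

$$\Psi_k=A_k\psi_{\Omega_k}(\tilde z_k)+\tfrac12\|z_k-p\|^2,$$

which starts at $\Psi_0\le\|z-p\|^2$.

*1) One inner step.* Fix $k$ and $l$, and condition on the entries of the permutation before $i_k^l$. Then $i_k^l$ is uniform on

$$\Omega^l=\Omega_{k-1}\setminus(B_k\cup\{i_k^1,\dots,i_k^{l-1}\}).$$

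Abbreviate $\psi=\psi_{\Omega^l}$, $q=q_k^l$, $\tau=\tau_k$, $\eta=a_k/h$ and $D=D_\psi(\tilde z_{k-1},q)$. By (6), $g_k^l=\nabla\psi(q)+\varepsilon^l+\zeta$, where

$$\varepsilon^l=\nabla\psi_{B_k}(\bar q_k)-e_{B_k}+e_{[n]}-\nabla\psi(\bar q_k)$$

is fixed by the conditioning and $\zeta$ has mean zero. We have $\mathbb E\|\zeta\|^2\le4LD$. This follows from (4) when $h>1$, and $\zeta=0$ when $h=1$.

Put $\delta=z_k^l-z_k^{l-1}$ and $\hat q^l=q+\tau\delta$. Convexity and $\psi(p)=0$ give

$$\psi(q)+\tau\langle\nabla\psi(q),p-z_k^{l-1}\rangle\le(1-\tau)\big(\psi(\tilde z_{k-1})-D\big).$$

Smoothness then yields

$$\psi(\hat q^l)\le(1-\tau)\big(\psi(\tilde z_{k-1})-D\big)+\tau\langle\nabla\psi(q),z_k^l-p\rangle+L\tau^2\|\delta\|^2.$$

Multiply by $\eta/\tau=A_k/h$, and use the identities

$$\begin{aligned}\eta\langle g_k^l,z_k^l-p\rangle&=\tfrac12\|z_k^{l-1}-p\|^2-\tfrac12\|z_k^l-p\|^2-\tfrac12\|\delta\|^2,\\-\eta\,\mathbb E\langle\zeta,z_k^l-p\rangle&=\eta^2\,\mathbb E\|\zeta\|^2.\end{aligned}$$

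Lemma 3.1 gives $L\eta\tau\le1/2$ and $4L\eta^2\le A_{k-1}/h$, so the terms in $\|\delta\|^2$ and $D$ can be dropped. Taking total expectations,

$$\begin{aligned}&\tfrac{A_k}h\mathbb E\psi_{\Omega^l}(\hat q^l)+\tfrac12\mathbb E\|z_k^l-p\|^2\\&\quad\le\tfrac{A_{k-1}}h\mathbb E\psi_{\Omega_{k-1}}(\tilde z_{k-1})+\tfrac12\mathbb E\|z_k^{l-1}-p\|^2-\eta\,\mathbb E\langle\varepsilon^l,z_k^l-p\rangle.\end{aligned} \tag{7}$$

Here we used that $\Omega^l$ is a uniform subset of $\Omega_{k-1}$, given the first $k-1$ stages.

*2) Summation.* Let

$$E_k=\frac{a_k}h\sum_{l=1}^h\big|\mathbb E\langle\varepsilon^l,z_k^l-p\rangle\big|.$$

Since $\psi_i\ge0$ and $\Omega_k\subseteq\Omega^l\subseteq\Omega_{k-1}$, we have $|\Omega_k|\psi_{\Omega_k}\le|\Omega_{k-1}|\psi_{\Omega^l}$ pointwise. Also, $\tilde z_k$ is the average of the points $\hat q^l$. Full and partial sums of (7) therefore give

$$\frac{|\Omega_k|}{|\Omega_{k-1}|}\mathbb E\Psi_k\le\mathbb E\Psi_{k-1}+E_k,\qquad\tfrac12\mathbb E\|z_k^l-p\|^2\le\mathbb E\Psi_{k-1}+E_k.$$

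Let $M$ be the largest of all the numbers $\mathbb E\Psi_k$ and $\frac12\mathbb E\|z_k^l-p\|^2$. Multiplying by $|\Omega_{k-1}|/n$ and telescoping, we obtain

$$(1-2^{-9})M\le\Psi_0+\sum_{k=1}^mE_k. \tag{8}$$

*3) The error terms.* Let $\nu_k$ be the average of $\|\nabla\psi_i(\bar q_k)\|^2$ over $\Omega_{k-1}$. If $h>1$, then (4) gives $\nu_k\le4L\psi_{\Omega_{k-1}}(\tilde z_{k-1})$. If $h=1$, comparing $\bar q_k$ with $(1-\tau_k)\tilde z_{k-1}+\tau_kp$ gives

$$\nu_k\le8L\psi_{\Omega_{k-1}}(\tilde z_{k-1})+8L^2\tau_k^2\|z_{k-1}-p\|^2.$$

In both cases Lemma 3.1 implies $a_k^2\nu_k\le2h\Psi_{k-1}$, so that

$$a_k^2\,\mathbb E\nu_k\le2hM. \tag{9}$$

With $\Omega'=\Omega_{k-1}\setminus I_k$, split $\varepsilon^l=\varepsilon_1+\varepsilon_2+\varepsilon_3$, where

$$\begin{aligned}\varepsilon_1&=\big(\nabla\psi_{B_k}(\bar q_k)-e_{B_k}\big)-\big(\nabla\psi_{\Omega'}(\bar q_k)-e_{\Omega'}\big),\\ \varepsilon_2&=\nabla\psi_{\Omega'}(\bar q_k)-\nabla\psi_{\Omega^l}(\bar q_k),\\ \varepsilon_3&=e_{[n]}-e_{\Omega'}.\end{aligned}$$

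Given the earlier stages and $I_k$, the block $B_k$ is a uniform subset of $\Omega'$. Given the earlier stages, each of $\Omega'$ and $\Omega^l$ is a uniform subset of $\Omega_{k-1}$ of size at least $n/2$. Unconditionally, $\Omega'$ is a uniform subset of $[n]$. Hence (5) gives

$$\mathbb E\|\varepsilon_1\|^2\le\frac2b(\mathbb E\nu_k+LU),\quad\mathbb E\|\varepsilon_2\|^2\le\frac8n\mathbb E\nu_k,\quad\mathbb E\|\varepsilon_3\|^2\le\frac{2LU}n. \tag{10}$$

For $\varepsilon_1$ we use a stability argument in the manner of [27]. Condition on the earlier stages and on $I_k$. Then $\varepsilon_1$ has mean zero, and $z_k^l$ depends on $B_k$ only through $\varepsilon_1$. Write $z_k^l=Z(\varepsilon_1)$. Each map

$$x\mapsto x-\eta\nabla\psi_i\big((1-\tau)\tilde z_{k-1}+\tau x\big)$$

is nonexpansive, so (6) shows that $Z$ is Lipschitz with constant $l\eta\le a_k$. Consequently,

$$\big|\mathbb E\langle\varepsilon_1,z_k^l-p\rangle\big|=\big|\mathbb E\langle\varepsilon_1,Z(\varepsilon_1)-Z(0)\rangle\big|\le a_k\mathbb E\|\varepsilon_1\|^2.$$

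For $\varepsilon_2$ and $\varepsilon_3$ we use the Cauchy–Schwarz inequality and $\mathbb E\|z_k^l-p\|^2\le2M$. Combining (3), (9), (10) and Lemma 3.1,

$$\begin{aligned}\sum_kE_k&\le\frac{2m}b\Big(2hM+\frac{hA_mU}8\Big)+m\sqrt{\frac{32h}n}\,M+2A_m\sqrt{\frac{LUM}n}\\&\le\Big(\frac M8+\frac{A_mU}{128}\Big)+\frac M{32}+\frac{M+A_mU}{256}.\end{aligned}$$

Inserting this in (8) gives $M\le2\|z-p\|^2+\frac3{128}A_mU$.

*4) The new state.* Each index keeps its old anchor with probability at most $2^{-9}$. The indices in $\Omega_m$ receive the anchor $\tilde z_m$, and we apply (4) to them. Thus

$$\mathbb EV^+\le2^{-9}U+2\,\mathbb E\psi_{\Omega_m}(\tilde z_m)\le\Big(\frac1{512}+\frac3{64}\Big)U+\frac{4\|z-p\|^2}{A_m}\le\frac V{16}.$$

This proves the claim for Round.

After all anchors are reset to $z$, the error is at most $(L+\lambda)\|z-p\|^2$. A reset therefore multiplies the error by at most $2L/\lambda\le n$. The $J$ additional rounds contribute the factor $16^{-J}\le1/n$, which proves the claim for Step. ∎

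The next lemma shows that a constant expected number of rounds per momentum step is enough.

*Lemma 3.3:* Let Assumption 3.1 and (3) hold. Algorithm 2 uses at most $40K$ epochs, and

$$\mathbb Ef(\hat x)-f^*\le\frac{2^{11}\lambda R^2}{K^2}+\frac{LR^2}{nK^2}.$$

*Proof:* Step is used at most $2J+8K\le10K$ times, which gives the epoch count.

Since $\mathbb E(3/2)^{\ell_t}=3$, the early return has probability at most $3^K(2/3)^{8K}\le8^{-K}\le1/(nK^2)$. Its error is at most $LR^2/2$. Errors are nonnegative, so it suffices to prove the first term for the algorithm with the early return removed.

*1) The gradient estimate.* Let $g_t=\nabla F(y_t)$. Let $U_t$ and $V_t=U_t+\|g_t\|^2/\lambda$ be the errors relative to $p(y_t)$ just after $z$ is set to $y_t$.

Condition on the past, and let $z^{(0)}=y_t,z^{(1)},\dots$ result from repeating Step$(y_t)$ indefinitely. This sequence is independent of $\ell_t$. By Lemma 3.2, $\lambda\mathbb E\|z^{(j)}-p(y_t)\|^2\le16^{-j}V_t$. Hence

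$$\mathbb E\hat g_t=\lambda\sum_{j\ge1}\mathbb E\big(z^{(j-1)}-z^{(j)}\big)=g_t,\qquad\mathbb E\|\hat g_t\|^2\le25\lambda V_t\sum_{j\ge1}8^{-j}\le4\lambda V_t. \tag{11}$$

*2) The momentum step.* Define

$$\Lambda_t=\frac{\gamma^2(t+2)(t+3)}{4\lambda},\qquad d_t=\Lambda_{t+1}-\Lambda_t,\qquad D_t=D_F(x_t,y_t).$$

Then $\Lambda_{t+1}\le2\Lambda_t$, $d_t^2\le\gamma^2\Lambda_{t+1}/\lambda$, $v_{t+1}=v_t-d_t\hat g_t$ and $\Lambda_{t+1}y_t=\Lambda_tx_t+d_tv_t$. The last identity and convexity give

$$\Lambda_{t+1}(F(y_t)-f^*)-d_t\langle g_t,v_t-x_*\rangle\le\Lambda_t(F(x_t)-f^*-D_t).$$

Let $P_t=\Lambda_t(F(x_t)-f^*)+\frac12\|v_t-x_*\|^2$. Smoothness of $F$ and (11) imply

$$\mathbb EP_{t+1}\le\mathbb E\Big[P_t-\Lambda_tD_t-\frac{\gamma\Lambda_{t+1}}\lambda\|g_t\|^2+4\gamma^2\Lambda_{t+1}V_t\Big]. \tag{12}$$

*3) Tracking by the anchors.* Expanding the definition of $F$ gives

$$D_F(x,y)=D_f(p(x),p(y))+\frac1{2\lambda}\|\nabla F(x)-\nabla F(y)\|^2.$$

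With (4), this yields

$$\frac1{nL}\sum_i\|\nabla f_i(p(x))-\nabla f_i(p(y))\|^2\le2D_F(x,y)\le\lambda\|x-y\|^2.$$

For $t\ge1$, pass from the anchors to $p(y_t)$ through $p(y_{t-1})$ and $p(x_t)$. By Lemma 3.2 and (11),

$$\mathbb EU_t\le3\Big(\frac1{16}+4\gamma^2\Big)\mathbb EV_{t-1}+6\,\mathbb ED_t\le\frac14\mathbb EV_{t-1}+6\,\mathbb ED_t.$$

Add $\mathbb E\|g_t\|^2/\lambda$, multiply by $\Lambda_{t+1}\le2\Lambda_t$, sum and rearrange to get

$$\sum_{t<K}\Lambda_{t+1}\mathbb EV_t\le2\Lambda_1\mathbb EU_0+\sum_{t<K}\mathbb E\Big[24\Lambda_tD_t+\frac{2\Lambda_{t+1}}\lambda\|g_t\|^2\Big].$$

Since $96\gamma^2\le1$ and $8\gamma^2\le\gamma$, summing (12) gives $\mathbb EP_K\le P_0+8\gamma^2\Lambda_1\mathbb EU_0$.

*4) The first and last phases.* For every $x$,

$$\tfrac\lambda2\|x-p(x)\|^2\le F(x)-f^*\le\tfrac\lambda2\|x-x_*\|^2. \tag{13}$$

Line 2 therefore gives $\mathbb EU_0\le16^{-J}\cdot2LR^2\le\lambda R^2$. It follows that $\mathbb EP_K\le R^2$, and so $\mathbb EF(x_K)-f^*\le2^{10}\lambda R^2/K^2$.

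Now condition on $x_K$ and put $p=p(x_K)$. The proximal objective is $2L$-smooth, so $f(\hat x)\le F(x_K)+L\|\hat x-p\|^2$. By Lemma 3.2 and (13),

$$L\,\mathbb E\|\hat x-p\|^2\le16^{-J}\Big(\frac{2L}\lambda\Big)^2\frac\lambda2\|x_K-p\|^2\le F(x_K)-f^*.$$

Thus $\mathbb Ef(\hat x)-f^*\le2(\mathbb EF(x_K)-f^*)$, which completes the proof. ∎

*Theorem 3.1:* Let Assumption 3.1 hold, and let $s\ge4J+32$, $0\le r\le n$ and $T\ge40J$. There is an $(s,r)$-method whose output after $T$ epochs satisfies

$$\mathbb Ef(\hat x)-f^*\le\frac{CL\|x_0-x_*\|^2}{QT^2}. \tag{14}$$

If $f$ is also $\mu$-strongly convex and $0<\epsilon\le1/2$, an $(s,r)$-method achieves $\mathbb E\|\hat x-x_*\|^2\le\epsilon\|x_0-x_*\|^2$ within

$$\mathcal O\Big(\Big(\log n+\sqrt{\frac L{\mu Q}}\Big)\log\frac1\epsilon\Big)$$

epochs.

*Proof:* If $Q<2^{30}$, use Nesterov's method with full gradients, whose error is $\mathcal O(LR^2/T^2)$ [26]. Otherwise, set $n'=2^{-15}n$ and

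$$m=\min\big\{\lfloor s/2\rfloor,\lfloor\sqrt{n'}\rfloor\big\},\qquad h=\max\big\{1,\lfloor\min\{r/m,\ n'/m^2\}\rfloor\big\}.$$

If $m=\lfloor\sqrt{n'}\rfloor$, then $h=1$ and $m^2\ge n'/2$. If not, then $m\ge\max\{s/3,2J\}$ and

$$m^2h\ge\tfrac12\min\big\{\max\{m^2,mr\},\ n'\big\}\ge\tfrac12\min\big\{s(s+r)/18,\ n'\big\}.$$

In both cases $2^{-16}Q\le m^2h\le n'$, and (3) holds.

Algorithm 2 stores $m$ block averages, at most $2J+1$ anchors and fewer than $15$ other vectors, hence at most $s$ vectors. It repeats evaluations only if $h>1$, in which case $mh\le r$. Its schedule does not depend on the components. Lemma 3.3 with $K=\lfloor T/40\rfloor$ now gives (14).

Under strong convexity, (14) shows that $\mathcal O(\log n+\sqrt{L/(\mu Q)})$ epochs halve the expected squared distance to $x_*$. Restarting $\lceil\log_2(1/\epsilon)\rceil$ times gives the second claim. ∎

### B. Lower bound

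The hard instance is built on Nesterov's chain [26], with flat regions and randomly assigned links as in [17]. We add large linear terms that cancel in the average, and a barrier that hides the chain from any query in which these terms have not been nearly cancelled. Private coordinates record which component supplied each link. To advance along the chain, a method must then spend either a dimension of its memory or a repeated call to a component that holds the right link.

The notation below is local to this subsection. By translation, take $x_0=0$. Set

$$(N,\nu)=\begin{cases}\big(200sT,\ \lceil ns/(s+r)\rceil\big),&s(s+r)\le n,\\(200T,\ 1),&s(s+r)>n.\end{cases}$$

In both cases,

$$nN^2/\nu\le4\cdot10^4\,QT^2. \tag{15}$$

Let $S_1,\dots,S_{2N}$ be independent uniform subsets of $[n]$ of size $\nu$. Take an orthonormal basis consisting of vectors $e_j$, $e_{ij}$ and $u_i$, for $i\in[n]$ and $j\in[2N]$. Put $e_0=0$ and $\bar u=\frac1n\sum_iu_i$. For a parameter $0<\delta\le1/(4N)$, define

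$$\rho=2\sqrt N,\qquad\alpha=\frac\delta{3\rho},\qquad\Delta=\frac{\alpha\delta}n,\qquad\sigma=\frac{10N^2L\rho^3}{\Delta^2}.$$

Let $v_{ij}=e_{j-1}-e_j+\alpha e_{ij}$ and $\phi(t)=\frac12\max\{|t|-\delta,0\}^2$. The chain part and the barrier are

$$H_i(x)=\sum_{j:\,i\in S_j}\phi\big(\langle v_{ij},x\rangle+\mathbf 1_{\{j=1\}}\big),\qquad\Gamma(x)=6(\|x\|^2-\rho^2).$$

We call the term with index $j$ *link $j$*. Let $\omega(t)$ equal $0$ for $t\le0$, equal $t^2/(2\rho^2)$ for $0\le t\le\rho^2$, and equal $t-\rho^2/2$ for $t\ge\rho^2$. With $L_0=L/6000$ and $0\le\mu\le L/2$, the components are

$$f_i(x)=L_0\Big[H_i(x)+\omega\big(\Gamma(x)-H_i(x)\big)\Big]+\frac\mu2\|x\|^2+\sigma\langle u_i-\bar u,x\rangle. \tag{16}$$

*Lemma 3.4:* Each $f_i$ in (16) is $L$-smooth and $\mu$-strongly convex (convex if $\mu=0$). At every $x$ there are scalars $\beta$ and $\theta_j$ such that

$$\nabla f_i(x)=\sigma(u_i-\bar u)+\beta x+\sum_j\theta_jv_{ij},\qquad|\theta_j|\le L\rho. \tag{17}$$

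If $\theta_j\ne0$, then $i\in S_j$ and $\|x\|\le3\rho$. If in addition $j\ge2$, then $|\langle v_{ij},x\rangle|>\delta$.

*Proof:* The function $(a,b)\mapsto a+\omega(b-a)$ is convex and nondecreasing in both arguments. Hence the bracket in (16) is convex. Its gradient is $(1-\omega')\nabla H_i+12\omega'x$, with $\omega'$ evaluated at $\Gamma-H_i$.

For fixed $i$, the Gram matrix of the vectors $v_{ij}$ has norm at most $5$. So $H_i$ is $5$-smooth, $H_i(x)\le5\|x\|^2+1$ and $\|\nabla H_i(x)\|\le5\|x\|+3$.

If $\|x\|\ge3\rho$, then $\Gamma-H_i>\rho^2$ and $\omega'=1$. If $\|x\|\le3\rho$, then $\|\nabla\Gamma-\nabla H_i\|\le54\rho$. Since $\omega'$ is $\rho^{-2}$-Lipschitz, the gradient of the bracket has local Lipschitz constant at most $12+54^2<3000$ everywhere. This proves $L$-smoothness.

The remaining claims follow from the formula

$$\theta_j=L_0(1-\omega')\,\phi'\big(\langle v_{ij},x\rangle+\mathbf 1_{\{j=1\}}\big)\,\mathbf 1_{\{i\in S_j\}}.\qquad∎$$

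We say that a call *activates* link $j$ if $\theta_j\ne0$. The next lemma is the core of the lower bound. Its use of robustly independent queries is in the spirit of [21].

*Lemma 3.5:* Run any $(s,r)$-method on (16) for $T$ epochs. With probability at least $1/2$, its output satisfies $\langle e_j,\hat x\rangle=0$ for all $j\ge N$.

*Proof:* By (17) and induction, every stored vector is a combination of the $u_i$ and of those $v_{ij}$ for which a call to $f_i$ has activated link $j$.

If the links activated so far are $1,\dots,k$, such a vector is orthogonal to $v_{ij}$ for all $j\ge k+2$. By Lemma 3.4, links are therefore first activated in order, at calls $t_1<t_2<\cdots$. It suffices to show that link $N$ is activated with probability at most $1/2$. Suppose that it is activated.

*1) Each link has a supplier.* For $j<N$, let $\xi_j$ be the query of call $t_{j+1}$. It involves only the links up to $j$. Lemma 3.4 gives $\|\xi_j\|\le3\rho$ and

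$$\delta<|\langle e_j,\xi_j\rangle|=\frac1\alpha\Big|\sum_i\langle e_{ij},\xi_j\rangle\Big|.$$

Hence some index $i(j)$ satisfies

$$|\langle e_{i(j)j},\xi_j\rangle|\ge\Delta. \tag{18}$$

This coordinate can be nonzero only if a call to $f_{i(j)}$ activated link $j$ at some time $t_j'\in[t_j,t_{j+1})$. In particular, $i(j)\in S_j$ and $t_1'<\cdots<t_{N-1}'$.

At most $T-1$ links have $t_j$ and $t_{j+1}$ in different epochs. We call each of the other links *single* if $i(j)$ is called exactly once in the epoch containing $t_j$, and *repeated* otherwise.

*2) An epoch contains at most $2s+1$ single links.* Suppose that an epoch contains single links $j_1<\cdots<j_k$ with $k=2s+2$. Consider the $k\times k$ matrix

$$X_{ab}=\langle e_{i(j_a)j_a},\xi_{j_b}\rangle.$$

It is triangular, because $\xi_{j_b}$ involves no link beyond $j_b$. By (18), $|\det X|\ge\Delta^k$. Also, $\|X\|\le3\rho k$.

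Let $\mathcal W$ be the stored subspace at the start of the epoch, enlarged by $\bar u$. Then $\dim\mathcal W\le s+1$. For a call $t$ of this epoch, with index $i_t$ and coefficients $\theta_{tj}$ in (17), put

$$\tilde g_t=\sigma u_{i_t}+\sum_j\theta_{tj}v_{i_tj}.$$

By (17), all queries of the epoch lie in $\mathcal W+\operatorname{span}_t\{\tilde g_t\}$.

For $j=j_a$, $i=i(j)$ and $t=t_j'$, define

$$y_a=e_{ij}-\frac{\alpha\theta_{tj}}\sigma u_i.$$

This vector is orthogonal to $\tilde g_t$ by construction. It is also orthogonal to every other $\tilde g_{t''}$ of the epoch, because $f_i$ is called only once. So the matrix $X'_{ab}=\langle y_a,\xi_{j_b}\rangle$ has rank at most $\dim\mathcal W\le k/2$.

Every entry of $X-X'$ has magnitude at most $3L\rho^2/\sigma$. Thus at least $k/2$ singular values of $X$ are at most $3kL\rho^2/\sigma$. Since $k\le N$,

$$\Delta^2\le|\det X|^{2/k}\le3\rho k\cdot\frac{3kL\rho^2}\sigma\le\frac9{10}\Delta^2,$$

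which is a contradiction.

*3) Repeated calls rarely meet the right link.* Suppose first that $s(s+r)\le n$. Let $\mathcal D$ be the set of calls whose index occurs more than once in their epoch, so $|\mathcal D|\le2rT$. By part 2, the number of repeated links is at least $N-(2s+2)T\ge N/2$. Each of them has $t_j'\in\mathcal D$. Since $\nu\le2ns/(s+r)$, we have $|\mathcal D|\nu/n\le4sT=N/50$.

If $s(s+r)>n$, let $\mathcal D$ be the set of all calls. Then every $t_j'$ lies in $\mathcal D$, and $|\mathcal D|\nu/n\le2T\le N/50$.

In both cases, $N/2$ increasing links are matched to $N/2$ increasing calls of $\mathcal D$, and the index of each call belongs to the set $S_j$ of its link. Condition on the schedule, which determines $\mathcal D$ and is independent of the sets $S_j$. A fixed matching has this property with probability $(\nu/n)^{N/2}$. The usual first-moment bound for increasing subsequences [28] shows that some matching has it with probability at most

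$$\binom N{N/2}\binom{|\mathcal D|}{N/2}\Big(\frac\nu n\Big)^{N/2}\le\Big(\frac{8\mathrm e\,|\mathcal D|\nu}{nN}\Big)^{N/2}\le\Big(\frac{8\mathrm e}{50}\Big)^{N/2}\le\frac12.\qquad∎$$

*Theorem 3.2:* Let $s\ge1$, $0\le r\le n$, $T\ge1$ and $L>0$. For every $(s,r)$-method with $T$ epochs, the following statements hold.

(a) There is a problem satisfying Assumption 3.1, with a minimizer $x_*\ne x_0$, on which

$$\mathbb Ef(\hat x)-f^*\ge\frac{cL\|x_0-x_*\|^2}{QT^2}.$$

(b) For every $0<\mu\le L/2$, there is such a problem with $\mu$-strongly convex components on which

$$\mathbb E\|\hat x-x_*\|^2\ge\frac18\exp\Big(-CT\sqrt{\frac{\mu Q}L}\Big)\|x_0-x_*\|^2.$$

*Proof:* We bound the ratio of the error to $\|x_*\|^2$ on the event of Lemma 3.5. Averaging over the sets $S_j$ then yields one fixed instance. Write $x^j=\langle e_j,x\rangle$ for $j\ge1$, and put $x^0=1$. The linear terms in (16) cancel in $f$.

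(a) Take $\mu=0$ and $\delta=1/(4N)$. Then $f\ge0$. The point $x_*=\sum_je_j$ satisfies $f(x_*)=0$ and $\|x_*\|^2=2N$.

Let $x^N=0$. If $\|x\|\le3\rho$, then $\alpha|\langle e_{ij},x\rangle|\le\delta$. Since $\sum_{j\le N}|x^{j-1}-x^j|\ge1$, the Cauchy–Schwarz inequality gives

$$f(x)\ge\frac{L_0\nu}{2n}\sum_{j=1}^N\max\big\{|x^{j-1}-x^j|-2\delta,\,0\big\}^2\ge\frac{L_0\nu}{8nN}.$$

If $\|x\|>3\rho$, then $f(x)\ge L_0(\Gamma(x)-\rho^2/2)$, which is larger still. With probability at least $1/2$, therefore,

$$f(\hat x)-f^*\ge\frac{L_0\nu\|x_*\|^2}{16nN^2}.$$

The claim follows from (15).

(b) Put $\ell=L_0\nu/n$ and consider the quadratic

$$f^\circ(x)=\frac\ell2\sum_{j=1}^{2N}(x^{j-1}-x^j)^2+\frac\mu2\|x\|^2.$$

Define $\vartheta>0$ by $2(\cosh\vartheta-1)=\mu/\ell$, so that $\vartheta\le\sqrt{\mu/\ell}$. The optimality conditions show that $f^\circ$ is minimized at

$$x_\circ=\sum_{j=1}^{2N}\frac{\cosh(\vartheta(2N+\frac12-j))}{\cosh(\vartheta(2N+\frac12))}\,e_j.$$

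We have $\|x_\circ\|<\rho$, and $x_\circ^{j+N}\ge\mathrm e^{-\vartheta N}x_\circ^j$ for $1\le j\le N$. Consequently,

$$\sum_{j>N}(x_\circ^j)^2\ge\tfrac12\mathrm e^{-2\vartheta N}\|x_\circ\|^2.$$

On the ball $\|x\|\le\rho$, the term $\omega$ vanishes, and $f\to f^\circ$ uniformly as $\delta\to0$. Both functions are $\mu$-strongly convex and $x_\circ$ is interior to the ball, so the minimizer $x_*$ of $f$ tends to $x_\circ$. There are finitely many choices of the sets $S_j$. We can thus fix one $\delta$ for which all of them satisfy

$$\sum_{j>N}(x_*^j)^2\ge\tfrac14\mathrm e^{-2\vartheta N}\|x_*\|^2>0.$$

By Lemma 3.5, $\|\hat x-x_*\|^2$ is at least the left side with probability at least $1/2$. Finally, (15) gives $2\vartheta N\le CT\sqrt{\mu Q/L}$. ∎

*Remark 3.1:* For $s\ge4J+32$ and $T\ge40J$, Theorems 3.1 and 3.2 determine the optimal convex rate up to absolute constants. For the same $s$, they determine the strongly convex epoch count when $L/\mu\ge Q\log^2n$ and $\epsilon\le1/16$. For smaller $s$ or $T$ the lower bounds remain valid, but we do not prove that they are attained.

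*Remark 3.2:* These results quantify how far the recomputation in [4] can be reduced. Suppose that only a fraction $\chi$ of the visits may use a second gradient. To keep the rate $1/(nT^2)$, a method needs $\Omega(\min\{1/\chi,\sqrt n\})$ stored vectors, and $\mathcal O(\min\{1/\chi,\sqrt n\}+\log n)$ vectors suffice. With constant storage, the best rate is no faster than $1/((1+\chi n)T^2)$. No change of estimator within Definition 2.1, including those of [6], [9], avoids this loss.

*Remark 3.3:* The hard instances have large variance. In Theorem 3.2(a), the ratio $\sigma_*/(LR)$ is polynomial in $n$ and $T$. Rescaling $f_i(x)$ to $t^2f_i(x/t)$ gives any prescribed $\sigma_*>0$, with a proportionally scaled $R$. The lower bound thus describes the regime near a solution, where variance reduction is needed.

*Remark 3.4:* The schedule's independence of the objective is used only in part 3 of Lemma 3.5. With $\nu=n$ and $N=2(s+r+1)T+2$, parts 1 and 2 alone show that link $N$ is never activated. Theorem 3.2 therefore holds for objective-dependent schedules with $Q$ replaced by $(s+r)^2$.

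## IV. Conclusion

For linear-span shuffling methods whose schedule is independent of the objective, memory and recomputation enter the optimal variance-independent rate through the single quantity $\min\{n,s(s+r)\}$. The upper bound comes from a two-level estimator that refreshes the unsampled components. The lower bound charges each link of a sparse chain either to a stored direction or to a repeated call. The constants were chosen for ease of proof, and no claim is made about practical running time. It remains open whether adaptively chosen repetitions, or nonlinear compression of the stored gradients, can improve on the product $sr$.
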